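# The Cost of Optimal Prediction in the Topic Model for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preference prediction in the mixed membership ranking model of Ding, Ishwar and Saligrama, with no assumption on the $K$ latent rankings or on the prior over users. Each user makes $N$ comparisons among $Q$ items. We learn the joint law of these comparisons, and hence the Bayes-optimal predictor, with sample size and running time $Q^{O(1)}\exp(\tilde O(\sqrt{N\log K}))$. We prove that $\exp(\Omega(\sqrt{N\log K}))$ users are necessary, even if the rankings are known. It follows that predicting within $\varepsilon$ of the Bayes risk for every $N$ costs $K^{\tilde\Theta(1/\varepsilon)}$, up to a polynomial in $Q$. The upper bound comes from a general theorem, which learns any mixture of i.i.d. sequences at a cost governed by its Shtarkov sums, however many components it has.

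## 1 Introduction

A recommendation system usually sees a few choices from each of many users and must predict each user's next choice. Ding, Ishwar and Saligrama (2015a) modeled this by letting every user mix $K$ shared rankings with personal weights. They recover the rankings in polynomial time under two conditions. The weights must have a full-rank second moment, and the rankings must be *separable*: each must order some pair differently from all the others. They then fit a prior and predict.

Separability is restrictive. For independent uniform rankings, a given ordered pair witnesses it for a given ranking with probability $2^{-K}$. It therefore fails with high probability once $K\ge 3\log_2 Q$. Without such a condition the rankings need not be identifiable. For example, independently reversing two disjoint adjacent pairs gives four rankings that form a square, and two different triples of its corners can explain the same population.

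The best predictor, however, is always well defined. It is the Bayes rule of an observer who knows both the rankings and the prior. We ask what it costs to match this observer when (i) the rankings are arbitrary, (ii) the prior is arbitrary, and (iii) the training users supply only the $N$ comparisons whose law is to be learned.

Our first contribution is the answer, up to a polylogarithmic factor in the exponent. For $\log K\lesssim N\lesssim K\log K$, both the sample size and the running time are

$$\exp\big(\tilde\Theta(\sqrt{N\log K})\big),$$

apart from a polynomial in $Q$. By comparison, the $N$-th moment of the weights has $\binom{N+K-1}{N}$ distinct entries. The square root reflects a feature of comparisons that general topic models lack: the pair is chosen independently of the user, and there are only two possible answers.

Our second contribution is an algorithm for arbitrary mixtures of i.i.d. sequences. It builds a low-dimensional summary of long blocks of observations from summaries of short blocks. Before appending a block, it changes the reference measure on that block to control the variance of the features already built. The variance then grows with the information in a block rather than with its length.

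## 2 Related Work

Most guarantees for heterogeneous ranking data concern the recovery of components. Farias, Jagabathula and Shah (2009) and Mao and Wu (2022) treat users who each follow one ranking. Ding et al. (2015b) extend the mixed membership model to Mallows components under approximate separability. Table 1 places our result.

**Table 1.** Approaches to the mixed membership model. Polynomial factors in $Q$ are omitted.

| Method | Rankings | Prior | Target | Cost |
|---|---|---|---|---|
| Ding et al. (2015a) | separable | full rank | rankings | polynomial |
| All moments in the span of the rankings | any | any | $N$-th moment | $\binom{N+K-1}{N}$ coefficients |
| This paper | any | any | Bayes predictor | $\exp\tilde\Theta(\sqrt{N\log K})$ |

**Relation to topic modeling:** Standard polynomial-time algorithms use anchor words (Arora, Ge and Moitra, 2012) or a Dirichlet prior (Anandkumar et al., 2012). Kleinberg and Sandler (2004) study recommendation under an independence condition on the topics. Li, Rabani, Schulman and Swamy (2015) allow an arbitrary prior and learn it in transportation distance, at a cost exponential in $K$.

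**Relation to dictionary learning:** Hazan and Ma (2016) and Bhaskara and Tai (2019) also give up identifiability. They compete with the reconstruction error of a dictionary. That benchmark does not use the prior, so it can be far from the Bayes risk.

**Relation to implicit moment methods:** The closest technique is the recursive construction of nested subspaces by Liu and Li (2022), generalized by Diakonikolas and Kane (2024). Do and Dao (2026) use it for polynomial-time density estimation of Gaussian location mixtures. Our compression step comes from this line of work and from tensor trains (Oseledets, 2011). Those learning results concern finitely many components, whereas a mixed membership population is a continuum. Moreover, for comparisons, a fixed reference measure leads to a variance of $2^{O(N)}$. What is new here is the adaptive change of reference and the recursion it permits. Changes of density as a way to bound features go back to Lewis (1978). Liu and Moitra (2025) learn general low-rank sequence models, but use conditional queries.

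Section 3 defines the model and bounds its information content. Section 4 describes the summaries. Section 5 gives the algorithm and its guarantees, and Section 6 gives the lower bound. The remaining proofs are in the supplementary material.

## 3 The generative model

There are $Q$ items, $K\ge2$ rankings, and a distribution $\mu$ on unordered pairs. A user is generated as follows.

1. Draw weights $\theta$ in the $K$-simplex from a prior.
2. Independently $N$ times, draw a pair from $\mu$, draw $k$ from $\theta$, and report the order of the pair in ranking $k$.

The rankings, the prior and $\mu$ are all unknown. As Ding et al. observed, this is a topic model whose words are the $W=Q(Q-1)$ ordered pairs. A user's words have law $P_\theta(w)=\sum_kB_{w,k}\theta_k$, where $B_{(i,j),k}=\mu_{i,j}\mathbb I\{i\text{ precedes }j\text{ in ranking }k\}$.

More generally, a *population* is any random distribution $P_\theta$ on $W$ words. We also write $P_\theta$ for its product measures, and $P_\theta[F]$ for the integral of $F$. For sequences $x$ of $n$ words, put

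$$m_n(x)=\mathbb E P_\theta(x),\qquad S_n=\sum_x\sup_\theta P_\theta(x).$$

The quantity $S_n$ is the Shtarkov sum (Shtarkov, 1987). It is nondecreasing in $n$, and $S_{n+n'}\le S_nS_{n'}$. We drop the subscript on $m$ when the length is clear. Logarithms are natural unless indicated.

**Lemma 1.** *In any topic model, let $\Lambda=\sum_w\max_kB_{w,k}$. Then $S_1\le\Lambda$ and $\log S_n\le2\sqrt{n\Lambda\log K}$. In the ranking model $\Lambda\le2$, so $\log S_n\le3\sqrt{n\log K}$.*

*Proof.* We combine Maurey's sampling argument (Pisier, 1981) with Laplace smoothing. Let $s(w)=\max_kB_{w,k}$. For $\kappa=(k_1,\dots,k_r)$, define the probability distribution

$$q_\kappa(w)=\frac{s(w)+\sum_{i\le r}B_{w,k_i}}{\Lambda+r}.$$

Fix $\theta$ and draw $k_1,\dots,k_{r+1}$ independently from it. If $P_\theta(w)>0$, then by symmetry, with $0/0=0$,

$$\mathbb E\frac{P_\theta(w)}{q_\kappa(w)}\le(\Lambda+r)\,\mathbb E\frac{B_{w,k_{r+1}}}{\sum_{i\le r+1}B_{w,k_i}}\le\frac{\Lambda+r}{r+1}.$$

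Jensen's inequality gives $\mathbb E\log(P_\theta(w)/q_\kappa(w))\le\Lambda/(r+1)$. Sum this over the words of $x$. Some $\kappa$ must satisfy $P_\theta(x)\le e^{n\Lambda/(r+1)}q_\kappa(x)$, so $S_n\le K^re^{n\Lambda/(r+1)}$. Take $r=\lfloor\sqrt{n\Lambda/\log K}\rfloor$.

Finally, $S_1\le\Lambda$ is immediate, and $B_{(i,j),k}\le\mu_{i,j}$ gives $\Lambda\le2$. ∎

Only the inequality $B_{(i,j),k}\le\mu_{i,j}$ was used. Our upper bounds therefore also cover Mallows, Bradley–Terry and all other noisy components.

To define prediction, code the answer on a pair $e$ as $\pm1$ and let $p_\theta(e)$ be its mean. A predictor sees $N-1$ comparisons $X$ of a new user and a fresh pair $e\sim\mu$. Its risk is

$$R(q)=\mathbb E\big(q(X,e)-p_\theta(e)\big)^2.$$

The Bayes predictor is $q^*=\mathbb E[p_\theta(e)\mid X,e]$, and we write $R_N^*$ for its risk.

**Lemma 2.** *(a) If $\hat m\ge0$ and $\|\hat m-m_N\|_1\le\varepsilon$, then the predictor obtained by conditioning $\hat m$ has risk at most $R_N^*+4\varepsilon$. (b) $R^*_N\le6\sqrt{(\log K)/N}$.*

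It is therefore enough to learn $m_N$.

## 4 A Geometric Perspective

We do not try to approximate each $P_\theta$. The parts of $P_\theta$ that average out over the population have little effect on $m_N$ and may be discarded. For a family $r=(r_\theta)$ of signed measures, define

$$\|r\|_{\rm w}=\sup_{|f|\le1}\big\|\mathbb E[f(\theta)r_\theta]\big\|_1.$$

**Definition 1.** Let $t,D\ge1$. A *$(t,D,\tau)$-summary* of a block of words consists of a probability distribution $\nu$ on the block and a vector-valued function $\phi$ on it. The dimension of $\phi$ and $\sup_x\|\phi(x)\|$ are at most $D$. With

$$a_\theta=P_\theta[\phi],\qquad Y_\theta(x)=\nu(x)\langle\phi(x),a_\theta\rangle,$$

we require

$$\mathbb E_\nu\phi\phi^\top\preceq I,\qquad \mathbb E\|a_\theta\|^2\le t,\qquad\|P-Y\|_{\rm w}\le\tau.$$

Thus $Y_\theta$ is essentially an orthogonal projection in the geometry of $\nu$. A single word has an exact $(W,W,0)$-summary: take $\nu$ uniform and $\phi(w)=\sqrt W\,\mathbf e_w$.

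The difficulty in joining blocks is that features normalized under $\nu$ can have very large variance under the data. Suppose $\Psi$ summarizes a prefix $X$, and $X'$ is the next block, with Shtarkov sum $S$. Consider

$$V(x)=\mathbb E\big[\Psi(X)\Psi(X)^\top\,\mathbb I\{X'=x\}\big].$$

Conditional independence gives $V(x)\preceq\sup_\theta P_\theta(x)\cdot\mathbb E\Psi\Psi^\top$. So $x\mapsto\|V(x)\|$ has total mass at most $S\,\|\mathbb E\Psi\Psi^\top\|$. If we use it as the reference on the next block, the variance grows only by a factor $O(S)$, whatever the dimension of $\Psi$. This leads to the main lemma.

**Lemma 3.** *Consider $L$ blocks, each with Shtarkov sum at most $S$ and each with a $(t,D,\tau)$-summary. Let $t'\ge(5S^2)^L$, $0<\tau'\le1$ and*

$$\tau=(\tau'/t')^{63}/t.$$

*Then Algorithm 3 constructs a $(t',D',\tau')$-summary of their concatenation, where $D'=4t'^5/\tau'^3$. With failure probability $p$, it uses $\operatorname{poly}(t,D,D')\log(2/p)$ users. Each supplies at most twice as many words as the concatenation contains.*

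Two properties matter. The exponent $63$ does not depend on $L$, and $t'$ does not depend on the input summaries. Joining blocks of length $n$ into one of length $n'$ therefore costs about $(n'/n)\sqrt{n\log K}$ in the exponent. This equals $\sqrt{N\log K}$ when $n'=\sqrt{Nn}$, and iterating that map reaches length $N/2$ in $O(\log\log N)$ rounds.

## 5 Algorithm and Analysis

Matrix norms are operator norms. We use exact real arithmetic and treat symmetric eigendecomposition as a polynomial-time operation.

Every estimate below is an empirical average of a bounded function, over fresh users or fresh draws from a reference measure. For example, $\mathbb E a_\theta a_\theta^\top=\mathbb E[\phi(X)\phi(X')^\top]$ for two disjoint blocks $X,X'$ of one user. An *upper $\eta$-estimate* of $C\succeq0$ is a positive definite $\hat C$ with $C\preceq\hat C\preceq C+\eta I$. To obtain one, symmetrize an estimate with error $\eta/3$ and add $2\eta I/3$.

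Fix a schedule $1=n_0\le\dots\le n_J=\lfloor N/2\rfloor$ with $J\ge1$, and known bounds $\bar S_j\ge S_{n_j}$. Put

$$L_j=\lceil n_j/n_{j-1}\rceil,\qquad H=\max_{1\le j\le J}L_j(1+\log\bar S_{j-1}),\qquad A=e^{2H}.$$

**Algorithm 1: Learning the law (main steps)**

1. Given a target $\tau_J$, set $\tau_{j-1}=\tau_j^{63}/A^{64}$ for $j\ge2$. Start from the exact summary of one word.
2. For $j=1,\dots,J$ and each length $\ell\le n_j$, split $\ell$ into at most $L_j$ blocks of length at most $n_{j-1}$. Apply Algorithm 3 to their summaries from level $j-1$, with $S=\bar S_{j-1}$, $t'=A$ and $\tau'=\tau_j$.
3. Run steps 1–2 with target $\varepsilon/(3A^2)$ to obtain $(\nu_1,\phi_1)$ at length $n_J$, with size parameter $D_1$. Run them again with target $\varepsilon/(3AD_1^2)$ to obtain $(\nu_2,\phi_2)$.
4. Split each of a fresh set of users into blocks $X,X'$ of length $n_J$ and a remainder $X''$ of length zero or one. Estimate each $T_w=\mathbb E[\phi_1(X)\phi_2(X')^\top\mathbb I\{X''=w\}]$ within $\varepsilon/(3W)$.
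5. Return $\hat m(x,x',w)=\nu_1(x)\nu_2(x')\max\{0,\phi_1(x)^\top\hat T_w\phi_2(x')\}$.

**Algorithm 2: ChangeReference**

*Input:* a $(t,D,\tau)$-summary $(\nu,\phi)$, a weight $g_0\ge0$, and an accuracy $\rho\le1$.

1. Compute an upper $(1/D)$-estimate $\hat C$ of $\mathbb E a_\theta a_\theta^\top$.
2. Set $u=\hat C^{1/2}\phi$, $\ g=1+g_0+\|u\|/\sqrt{2t}$, $\ \nu'\propto g\nu$ and $U=u/g$.
3. Set $\lambda=(\rho/16)^2$ and $\eta=\lambda^{3/2}/(2\sqrt t)$. Compute an upper $\eta$-estimate $\hat G$ of $G=\mathbb E_{\nu'}UU^\top$.
4. Let the rows of $O$ be the orthonormal eigenvectors of $\hat G$ with eigenvalues at least $\lambda$. Return $\nu'$ and $\phi'=(O\hat GO^\top)^{-1/2}OU$.

**Algorithm 3: Extend**

*Input:* as in Lemma 3.

Set $\delta=\tau'/t'$, $D'=4t'^2/\delta^3$ and $\rho=D'^{-3}$. On the empty prefix, set $\Psi=1$ and $\omega=1$. For $b=1,\dots,L$, let $(\nu,\phi)$ summarize block $b$. Write $X$ for the prefix and $X'$ for block $b$, and do the following.

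1. Estimate each $V_i=\mathbb E[\Psi(X)\Psi(X)^\top\phi_i(X')]$ within $\tau/D^2$. Set
$$\hat V(x)=\sum_i\phi_i(x)\hat V_i,\qquad g_0(x)=\frac{\|\hat V(x)\|}{S(5S)^{b-1}}.$$
2. Obtain $(\nu',\phi')$ from Algorithm 2. Replace $\omega$ by $\omega\otimes\nu'$ and set $F=\Psi\otimes\phi'$.
3. Compute an upper $(\delta^2/2)$-estimate of $\mathbb E\,P_\theta[F]P_\theta[F]^\top$. Let the rows of $O$ be its orthonormal eigenvectors with eigenvalues at least $\delta^2$.
4. Replace $\Psi$ by $OF\cdot\mathbb I\{\|OF\|\le D'\}$.

Return $(\omega,\Psi)$.

**Theorem 1.** *Take any population, any schedule, $N\ge2$ and $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, Algorithm 1 returns $\hat m$ with $\|\hat m-m_N\|_1\le\varepsilon$, using $N$ words per user. The number of users and the expected running time are at most*

$$W^{O(1)}\exp\Big(O\big(64^J(H+\log(1/\varepsilon))\big)\Big).$$

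*Within the same time, $\hat m$ can be evaluated at any point, up to a common positive factor.*

**Theorem 2.** *In the ranking model, for all rankings, priors and $\mu$, one can with probability at least $1-\varepsilon$ learn $m_N$ to $\ell_1$ error $\varepsilon$ and output a predictor of risk at most $R^*_N+\varepsilon$. The number of users and the expected running time are at most*

$$Q^{O(1)}\exp\Big(O\Big(\big(\min\{N,\sqrt{N\log K}\}+\log\tfrac1\varepsilon\big)\log^6\big(2+\tfrac N{\log K}\big)\Big)\Big).$$

*For prediction alone, $Q^{O(1)}K^{O(\varepsilon^{-1}\log^6(1/\varepsilon))}$ users and time suffice for every $N$.*

Theorem 1 also has consequences outside ranking.

**Corollary 1.** *The law of $N$ words can be learned to $\ell_1$ error $\varepsilon$ with $W^{O(1)}e^{E}$ users and time, where*

- *$E=O\big((\sqrt{N\Lambda\log K}+\log(1/\varepsilon))\log^6N\big)$ for any topic model with any prior, given bounds on $K$ and $\Lambda$;*
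- *$E=2^{O(\sqrt{\log N})}\log(\bar S/\varepsilon)$ for any population, given a bound $\bar S\ge S_N$.*

## 6 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Let $r\ge1$ be an integer, and let*

$$K\ge\max\{K_0,16r^2\},\qquad Q>128r^2\log K,\qquad N=1+\lfloor r^2(\log K)/16\rfloor.$$

*For uniform $\mu$, there are $K$ rankings on which every learner with at most $K^{r/5000}$ training users has expected risk at least $R_N^*+1/(256r)$ for some prior. This holds even if the learner is given the rankings and the exact weights of every training user.*

Here $r\log K=\Theta(\sqrt{N\log K})$. Taking $\varepsilon=\Theta(1/r)$ shows that both exponents in Theorem 2 are optimal up to their $\log^6$ factors. To this precision, neither knowledge of the rankings nor unlimited computation lowers the exponent.

We have not removed the $\log^6$ factor or optimized the polynomial in $Q$. The constants are large, and we report no experiments.

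---

# SUPPLEMENTARY MATERIAL

## A On the generative model

*Proof of Lemma 2.* (a) Fix $(X,e)$. Let $a,b$ be the masses that $m_N$ gives to the two possible last answers, and let $\hat a,\hat b$ be those of $\hat m$. Set $\hat\alpha=\hat a/(\hat a+\hat b)$, or $1/2$ if the denominator vanishes, and predict $\hat q=2\hat\alpha-1$. Then

$$(a+b)\hat\alpha-a=(1-\hat\alpha)(\hat a-a)-\hat\alpha(\hat b-b).$$

Summing absolute values gives $\mathbb E|\hat q-q^*|\le2\varepsilon$. Hence $R(\hat q)-R^*_N=\mathbb E(\hat q-q^*)^2\le4\varepsilon$.

(b) We use the standard redundancy argument (see Yang and Barron, 1999). By Jensen's inequality,

$$I(\theta;X_1,\dots,X_N)\le\mathbb E_{m_N}\log\frac{\sup_\theta P_\theta}{m_N}\le\log S_N.$$

By the chain rule and Pinsker's inequality, the left side is at least $\frac12\sum_{n\le N}R_n^*$. Since $R_n^*$ is nonincreasing, $R_N^*\le2(\log S_N)/N$. Now apply Lemma 1. ∎

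## B Proof of Lemma 3

### B.1 Outline

We first show that Algorithm 2 can move a summary to a new reference measure while keeping its features bounded independently of $D$. We then analyze Algorithm 3 by induction over the blocks. Until Section B.5, we assume that every estimate has its specified accuracy.

### B.2 Useful propositions

**Proposition 1.**

*(a) For families $r,z$ of signed measures, $\|r\otimes z\|_{\rm w}\le\|r\|_{\rm w}\sum_{x}\sup_\theta|z_\theta(x)|$.*

*(b) If a block has Shtarkov sum at most $S$ and $\mathbb E_mFF^\top\preceq vI$, then $\mathbb E\|P_\theta[F]\|^2\le vS$.*

*(c) If $\mathbb E_\nu FF^\top\preceq I$, then $\|\nu\langle F,z\rangle\|_1\le\|z\|$ for every vector $z$.*

*(d) If $\mathbb E h_\theta h_\theta^\top\preceq\delta^2I$ and $|f|\le1$, then $\|\mathbb E f h_\theta\|\le\delta$.*

*Proof.* For (a), fix $x$, apply the definition of $\|r\|_{\rm w}$ to the weight $f(\theta)z_\theta(x)$, and sum over $x$.

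For (b), almost surely $P_\theta[F]=\mathbb E_m[(P_\theta/m)F]$. Cauchy–Schwarz in each unit direction gives $\|P_\theta[F]\|^2\le v\sum_xP_\theta(x)^2/m(x)$. Now use $\mathbb E P_\theta(x)^2\le m(x)\sup_\theta P_\theta(x)$.

Parts (c) and (d) follow directly from Cauchy–Schwarz. ∎

### B.3 Accuracy of Algorithm 2

**Proposition 2.** *Suppose $\mathbb E_\nu g_0\le2$ and $\tau\le\rho^2/(48\sqrt t)$. Put $Y'_\theta=\nu'\langle\phi',P_\theta[\phi']\rangle$. Then*

$$\nu'\ge g_0\nu/4,\qquad\mathbb E_{\nu'}\phi'\phi'^\top\preceq I,\qquad\sup_x\|\phi'(x)\|\le23\sqrt t/\rho,\qquad\|P-Y'\|_{\rm w}\le\rho.$$

*Proof.* We have $\operatorname{tr}\hat C\le t+1\le2t$, so $\mathbb E_\nu\|u\|^2\le2t$. Thus $Z=\mathbb E_\nu g$ lies in $[1,4]$, which proves the first claim.

By the definition of $g$, $\|U\|\le\sqrt{2t}$ everywhere. Hence $\|\phi'\|\le\sqrt{2t/\lambda}\le23\sqrt t/\rho$. Since $\hat G-\eta I\preceq G\preceq\hat G$, the matrix $\Gamma=\mathbb E_{\nu'}\phi'\phi'^\top$ satisfies

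$$(1-\eta/\lambda)I\preceq\Gamma\preceq I. \tag{1}$$

For the last claim, define an operator on signed measures by $\mathcal R\xi=\nu'\langle\phi',\xi[\phi']\rangle$. By Proposition 1(c), its $\ell_1\to\ell_1$ norm is at most $23\sqrt t/\rho$. Decompose

$$P-Y'=(I-\mathcal R)(P-Y)+(I-\mathcal R)Y.$$

The first term has weak norm at most $24\sqrt t\,\tau/\rho\le\rho/2$.

For the second term, put $h_\theta=\hat C^{-1/2}a_\theta$. Then $\mathbb E h_\theta h_\theta^\top\preceq I$ and $Y_\theta=Z\nu'\langle U,h_\theta\rangle$. So for $|f|\le1$,

$$\mathbb E fY_\theta=Z\nu'\langle U,z\rangle\quad\text{for some }\|z\|\le1.$$

On densities in $L^2(\nu')$, $\mathcal R$ acts as $\Phi\Phi^*$, where $\Phi y=\langle\phi',y\rangle$ and $\Phi^*\Phi=\Gamma$. By (1), both $\Phi$ and $I-\Phi\Phi^*$ are contractions.

Split $z=z_1+z_2$ with $z_1=O^\top Oz$. The discarded part satisfies

$$\|\langle U,z_2\rangle\|_{L^2(\nu')}^2\le z_2^\top\hat Gz_2\le\lambda.$$

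The retained part is $\langle U,z_1\rangle=\Phi y$, where $y=(O\hat GO^\top)^{1/2}Oz$ and $\|y\|^2\le2t+\eta\le3t$. By (1),

$$\|(I-\Phi\Phi^*)\Phi y\|=\|\Phi(I-\Gamma)y\|\le(\eta/\lambda)\sqrt{3t}\le\sqrt\lambda.$$

Therefore $\|(I-\mathcal R)Y\|_{\rm w}\le4\cdot2\sqrt\lambda=\rho/2$. ∎

### B.4 Accuracy of Algorithm 3

Since $t'\ge5$ and $1058\cdot4^{10}<5^{13}$, the value of $\tau$ gives

$$1058\,t\,\tau D'^{10}=1058\cdot4^{10}\,\tau'^{33}\,t'^{-13}\le1. \tag{2}$$

We prove that after $b$ blocks:

1. the dimension and the supremum norm of $\Psi$ are at most $D'$;
2. $\mathbb E_\omega\Psi\Psi^\top\preceq I$;
3. $\mathbb E_m\Psi\Psi^\top\preceq(5S)^bI$;
4. the error $e_b=\|P-\omega\langle\Psi,P_\theta[\Psi]\rangle\|_{\rm w}$ satisfies $e_b\le Se_{b-1}+3\delta$.

The first three hold for $b=0$, and $e_0=0$. Assume them for $b-1$, and put $v=(5S)^{b-1}$.

**The new reference.** The matrix $V(x)$ of Section 4 equals $\mathbb E\big[P_\theta[\Psi\Psi^\top]P_\theta(x)\big]$, so $\sum_x\|V(x)\|\le Sv$. For the approximation $Y$ given by the summary of block $b$, conditional independence yields

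$$\nu(x)\sum_i\phi_i(x)V_i=\mathbb E\big[P_\theta[\Psi\Psi^\top]\,Y_\theta(x)\big].$$

The matrix $P_\theta[\Psi\Psi^\top]$ has at most $D'^2$ entries, each bounded by $D'^2$. Apply $\|P-Y\|_{\rm w}\le\tau$ to each entry and add the estimation error. With $\zeta(x)=\|V(x)-\nu(x)\hat V(x)\|$, we obtain

$$\sum_x\zeta(x)\le D'^4\tau+\tau\le2D'^4\tau\le1. \tag{3}$$

Consequently $\mathbb E_\nu g_0\le2$. By (2), we also have $\tau\le\rho^2/(48\sqrt t)$. Proposition 2 therefore applies.

**Variance.** Since $\nu\|\hat V\|=Sv\,g_0\nu\le4Sv\,\nu'$,

$$V(x)\preceq\big(4Sv\,\nu'(x)+\zeta(x)\big)I.$$

Proposition 2 gives $\|\phi'\|^2\le529\,tD'^6$. Using (3) and then (2),

$$\mathbb E_mFF^\top=\sum_xV(x)\otimes\phi'(x)\phi'(x)^\top\preceq\big(4Sv+1058\,t\tau D'^{10}\big)I\preceq(5S)^bI. \tag{4}$$

Under the updated product reference, $\mathbb E_\omega FF^\top\preceq I$. Projection by $O$ and truncation preserve both inequalities. This proves properties 2 and 3.

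**Error from appending.** Let $Y^-$ be the approximation on the prefix. The approximation defined by $F$ is $Y^-\otimes Y'$, and

$$P\otimes P-Y^-\otimes Y'=(P-Y^-)\otimes P+Y^-\otimes(P-Y').$$

We have $\sum_x\sup_\theta|Y^-_\theta(x)|\le D'^2$. Proposition 1(a) bounds the weak norm of this error by

$$Se_{b-1}+D'^2\rho\le Se_{b-1}+\delta.$$

**Error from compression.** The first $b$ blocks have Shtarkov sum at most $S^b$. By (4) and Proposition 1(b), the matrix $C_F=\mathbb E\,P_\theta[F]P_\theta[F]^\top$ has trace at most $(5S^2)^b\le t'$.

On the retained space, $C_F$ is at least $\delta^2/2$ as a quadratic form. That space therefore has dimension

$$d\le2t'/\delta^2\le D'.$$

Together with the truncation, this proves property 1. The discarded vector $(I-O^\top O)P_\theta[F]$ has second-moment matrix at most $\delta^2I$. By Proposition 1(c) and (d), replacing $F$ by $F^\circ=OF$ adds at most $\delta$ to the error.

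**Error from truncation.** Let $\Psi^+$ be the truncation of $F^\circ$, and put $a^\circ_\theta=P_\theta[F^\circ]$ and $a^+_\theta=P_\theta[\Psi^+]$. The approximation changes by

$$\omega\langle F^\circ,a_\theta^\circ-a^+_\theta\rangle+\omega\langle F^\circ-\Psi^+,a_\theta^+\rangle.$$

Pointwise, $\|F^\circ-\Psi^+\|\le\|F^\circ\|^2/D'$. Hence

$$\mathbb E\|a_\theta^\circ-a_\theta^+\|\le t'd/D',\qquad\mathbb E_\omega\|F^\circ-\Psi^+\|\le d/D'.$$

Proposition 1(b) gives $\mathbb E\|a_\theta^+\|\le\sqrt{t'}$. So the change has weak norm at most $2t'd/D'\le\delta$. This proves property 4.

At the end, $e_L\le3LS^L\delta\le t'\delta=\tau'$. Proposition 1(b) also gives $\mathbb E\|P_\theta[\Psi]\|^2\le t'$. The output is thus a $(t',D',\tau')$-summary.

### B.5 Samples and computation

All dimensions, all averaged functions, the inverse accuracies and the number of estimates are bounded by $\operatorname{poly}(t,D,D')$. This uses $L\le t'$ and the truncation of $\Psi$ after every block. Hoeffding's inequality, applied entrywise with a union bound, gives the stated sample size. No estimate needs more than two copies of the concatenation from one user.

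Suppose that for each input summary, expected time $\mathcal T$ suffices to evaluate $\phi$, evaluate $\nu$ up to a constant factor, and sample from $\nu$. The weight $g$ is computed from $\phi(x)$ and lies between $1$ and $\operatorname{poly}(t,D,D')$. We can therefore sample $\nu'$ exactly by rejection. We sample $\omega$ one factor at a time, and evaluate $\Psi$ in one pass through the blocks. No normalizing constant is needed.

The same three operations on the output thus take time

$$\mathcal T'\le\operatorname{poly}(t,D,D')\cdot\mathcal T. \tag{5}$$

The construction itself obeys this bound with an extra factor $\log(2/p)$. This completes the proof of Lemma 3. ∎

## C Proof of Theorem 1

**The recursion.** We have $(5\bar S_{j-1}^2)^{L_j}\le A$. At level $1$ the input summaries are exact, so Lemma 3 applies with $t=D=W$. At later levels it applies with $t=A$, because $\tau_{j-1}=(\tau_j/A)^{63}/A$. Level $j$ therefore produces $(A,4A^5/\tau_j^3,\tau_j)$-summaries. Every length is at most $N/2$, so $N$ words per user suffice.

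**Accuracy.** Let $Y^1,Y^2$ be the two final approximations. Both $S_{n_J}$ and the Shtarkov sum of the remainder are at most $A$. Replace the two long blocks one after the other. By Proposition 1(a),

$$\big\|m_N-\mathbb E[Y^1_\theta\otimes Y^2_\theta\otimes P_\theta]\big\|_1\le A^2\cdot\frac{\varepsilon}{3A^2}+AD_1^2\cdot\frac{\varepsilon}{3AD_1^2}=\frac{2\varepsilon}3.$$

The expectation on the left equals $\nu_1(x)\nu_2(x')\phi_1(x)^\top T_w\phi_2(x')$.

For the estimation error in step 4, we take the accuracy $\varepsilon/(3W)$ in the Frobenius norm, which costs only a further polynomial factor. Since $\mathbb E_{\nu_i}\phi_i\phi_i^\top\preceq I$,

$$\mathbb E_{\nu_1\otimes\nu_2}\big|\phi_1^\top(\hat T_w-T_w)\phi_2\big|\le\|\hat T_w-T_w\|_F.$$

Summing over $w$ adds at most $\varepsilon/3$. Taking the positive part cannot increase the distance to $m_N$.

**Cost.** The recursion gives $A^2/\tau_{j-1}\le(A^2/\tau_j)^{63}$. Both final targets satisfy $\log(A^2/\tau_J)=O(H+\log(1/\varepsilon))$. Hence

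$$\sum_{j=1}^J\log(4A^5/\tau_j^3)=O\big(64^J(H+\log(1/\varepsilon))\big).$$

Multiply the factors in (5) over all levels. Only the first depends on $W$. There are at most $2JN$ calls to Algorithm 3, and $N\le3\prod_jL_j\le3A^J$. Give each call, and the final estimation, failure probability $\varepsilon/(3JN)$. The stated bounds follow. ∎

## D Proofs of Theorem 2 and Corollary 1

Let $n=\lfloor N/2\rfloor$, and choose

$$n_1=\min\{n,\lceil\sqrt{N\log K}\rceil\},\qquad n_j=\min\{n,\lceil\sqrt{Nn_{j-1}}\rceil\}\quad(j\ge2).$$

Stop when $n_J=n$. Since $S_1\le2$, the first level contributes $O(\min\{N,\sqrt{N\log K}\})$ to $H$. If $N\le\log K$, it is the only level. By Lemma 1, each later level contributes at most

$$3\sqrt{N/n_{j-1}}\,\big(1+3\sqrt{n_{j-1}\log K}\big)\le15\sqrt{N\log K}.$$

As long as $n_j<n$, induction gives $2<N/n_j\le(N/\log K)^{2^{-j}}$. Therefore $64^J=O(\log^6(2+N/\log K))$. Theorem 1 at accuracy $\varepsilon/4$, together with Lemma 2(a), proves the first bound of Theorem 2.

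For the second bound, let $N_0=\lceil144\varepsilon^{-2}\log K\rceil$. If $N\le N_0$, use the first bound. Otherwise, run the procedure for length $N_0$ at accuracy $\varepsilon/2$, ignoring the remaining comparisons. By Lemma 2(b), its risk is at most $R^*_{N_0}+\varepsilon/2\le\varepsilon$. ∎

For the first part of Corollary 1, use $n_j=\min\{n,\lceil\sqrt{Nn_{j-1}}\rceil\}$ from $n_0=1$. Lemma 1 gives $H=O(\sqrt{N\Lambda\log K})$, and $64^J=O(\log^6N)$.

For the second part, take $n_j=\min\{n,L^j\}$ with $L=\lceil2^{\sqrt{\log_2N}}\rceil$. Then $J\le\sqrt{\log_2N}+1$ and $H\le L(1+\log\bar S)$. ∎

## E Proof of Theorem 3

Norms and inner products in this section are those of $L^2(\mu)$.

**The rankings.** For $z\in\{\pm1\}^Q$, list the items with $z_i=1$ in increasing order, followed by the others in decreasing order. This ranking has comparison function $s_z(i,j)=z_i$ for $i<j$. Thus

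$$\langle s_z,s_{z'}\rangle=\sum_iw_iz_iz'_i,\qquad w_i=(Q-i)\Big/\binom Q2,\qquad\sum_iw_i^2\le2/Q.$$

For independent uniform $z,z'$, Hoeffding's inequality gives

$$\Pr\big(|\langle s_z,s_{z'}\rangle|>1/(4r)\big)\le2e^{-Q/(64r^2)}.$$

By a union bound, there are rankings $s_1,\dots,s_{K-1}$ whose pairwise inner products are at most $1/(4r)$ in absolute value. Let $s_K=-s_1$, the reverse of the first.

**A packing of users.** For an $r$-element set $I\subseteq\{1,\dots,K-1\}$, put $p_I=\frac1{2r}\sum_{k\in I}s_k$. This is a valid user: assign the remaining weight equally to $s_1$ and $s_K$. Expanding the square gives $\|p_I\|^2\le1/(2r)$. If $d=|I\triangle I'|\ge r$, then

$$\|p_I-p_{I'}\|^2\ge\frac{d-d^2/(4r)}{4r^2}\ge\frac1{8r}. \tag{6}$$

Form $r$ disjoint groups of $g=\lfloor(K-1)/r\rfloor\ge\sqrt K$ indices, and consider sets with one index from each group. Greedy packing gives a family $\mathcal F$ of such sets, any two differing in at least $r/2$ groups, with

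$$|\mathcal F|\ge\frac{g^r}{2^rg^{r/2}}\ge K^{r/8}.$$

All distinct members of $\mathcal F$ satisfy (6).

**An unfamiliar user is hard to predict.** Let $I$ be uniform on $\mathcal F$. One comparison has KL divergence at most $\|p_I\|^2\le1/(2r)$ from a comparison answered by a fair coin. So $N-1$ comparisons carry at most $r(\log K)/32\le\frac14\log|\mathcal F|$ nats about $I$. For large $K_0$, Fano's inequality shows that every estimate of $I$ errs with probability at least $1/2$.

By (6), a prediction function within squared distance less than $1/(32r)$ of $p_I$ identifies $I$. Every predictor therefore has risk at least $1/(64r)$ on this user.

**The prior.** Draw $I_1,\dots,I_T$ independently from $\mathcal F$, where $T=\lfloor K^{r/4096}\rfloor$. Each user selects one of these $T$ indices uniformly.

By (6), the Bhattacharyya coefficient of one comparison from two distinct types is at most $1-\|p_I-p_{I'}\|^2/8\le1-1/(64r)$. Also, $N-1\ge r^2(\log K)/32$. An observer who knows the prior can use maximum likelihood, and errs with probability at most

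$$Te^{-(N-1)/(64r)}\le K^{-r/4096}.$$

Its loss is at most $1$, since $|p_I|\le1/2$. For large $K_0$, every such prior therefore has $R_N^*\le1/(256r)$.

A learner with at most $K^{r/5000}\le T/2$ training users has not seen the new user's index with probability at least $1/2$. On that event, the new user's set is uniform on $\mathcal F$ and independent of the training data. Averaged over the choice of prior, the learner's risk is thus at least $1/(128r)$. For some prior, its excess risk is at least $1/(256r)$. ∎
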